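# How Tight Is the Two-Budget Envelope? Sharp Finite-Trace Capacity of Spike-Driven Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-combination capacity counts the interaction traces that a spike-driven Transformer can assign to $m$ fixed input regions. For $s$ tokens, depth $L$, width $D$, latency $T$ and FFN ratio $\gamma$, the existing bound on its logarithm is $(3+2\gamma)msLD\log(T+1)$. We show that the true dependence on $m$ is logarithmic once $ms$ is large compared with $D$, and we determine the leading constant. With pair-injective recovery, the log-capacity is
$$(3+2\gamma+o(1))\,LD^2\log(msT/D)$$
whenever $D\to\infty$ and $D\ll ms\le (T+1)^D$, at every depth. A companion formula covers smaller $ms$. For one attention head, we replace the branch budget of the two-budget envelope by a weight budget. The new envelope is tight up to an absolute constant in the exponent, even for raw dot products. When the score budget is slack, raw products attain the weight budget to leading order, so recovery gives no first-order gain. For large region budgets, one output bit already realizes the full trace exponent.

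## 1 Introduction

Spike-driven Transformers compute attention from finite spike codes (Zhou et al., 2023; Yao et al., 2023). Their first spiking layer divides the input space into regions that later layers cannot subdivide (Nguyen et al., 2025). Anonymous (2026) therefore measures expressivity by the number of interaction traces that can be assigned to $m$ fixed regions. That work proves the attention envelope $D^{\rm real}\le\min\{L_{QK},L_S\}$ (its Theorem 2). It composes this envelope through depth (its Theorem 3 and Corollary 3) to obtain
$$\log\mathrm{TraceComb}^{(L)}(m)\le(3+2\gamma)\,msLD\log(T+1).\tag{1}$$

The accompanying lower bound spends one input coordinate on each of the $ms$ region–token slots. At width $D$, it matches (1) only when $ms=o(D)$. It also requires recovery shifts that make all products injective. For raw dot products, tightness was examined only by enumerating small models. This leaves the question we address: **how many traces are actually realizable when slots outnumber coordinates, and how many survive raw multiplication?**

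Shared weights impose a much stronger restriction than shared alphabets, and a classical arrangement bound quantifies it. The main work is to prove matching lower bounds. Inputs lie on a spike-count grid, every sublayer perturbs the inputs of the next, and a raw score exposes only a sum over a head's channels. To handle the last difficulty, we use some tokens as *probes*, which turn attention scores into coin-weighing measurements of the other tokens. Our contributions are:

- **A tight attention envelope.** We replace $L_{QK}$ by a weight budget $L_W$ and prove $\min\{L_W,L_S\}^{c}\le D^{\rm raw}\le\min\{L_W,L_S\}$ with an absolute $c>0$. The exponent improves to $1-o(1)$ when the score budget is slack (Theorem 1).
- **Sharp full-network capacity.** We replace (1) by an asymptotic equality, uniform in depth and latency. For raw products, we identify two regimes, with constants $3+2\gamma$ and $1+2\gamma$ (Theorem 2).
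- **Attainment by outputs.** For large $m$, the same exponent counts Boolean input–output functions (Theorem 3).

## 2 Related Work

**Spike-driven Transformers.** Anonymous (2026) is the closest work, and we adopt its capacity, retained trace and score budget. Nguyen et al. (2025) bound input regions by arrangements of parallel hyperplanes. We apply that bound in weight space. Guo et al. (2026) study approximation by spiking attention. Yang et al. (2026) give nearly matching VC bounds for hard-attention ReLU Transformers, whose activations are real-valued.

**Counting threshold functions.** Our upper bounds follow Cover (1965) and the layerwise argument of Baum & Haussler (1989). Multilevel units were counted by Olafsson & Abu-Mostafa (1988) and Ngom et al. (2003). Zuev (1989), using Odlyzko (1988), obtained the exponent $D^2$ on the Boolean cube by counting flats, a method we reuse. Much finer estimates are known for the full cube (Xie, 2026). Baldi & Vershynin (2019) determine the capacity of deep threshold networks up to absolute constants, with a sharp constant for one hidden layer. Baldi & Vershynin (2022) treat gated units and layers. Our selectors are a form of their multiplexing. Our ladders, which store a comparison value in each weight, are in the spirit of Maass (1994).

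**Coin weighing.** Recovering a discrete vector from few sums goes back to Erdős & Rényi (1963) and Lindström (1965). Grebinski & Kucherov (2000) treat sparse vectors. We prove a version uniform in $T$ by the standard probabilistic method, and implement it within a shared-weight attention head.

## 3 Preliminaries

Write $q=T+1$, $N=ms$ and $\mathbb G=\{0,\dots,T\}$. Logarithms are natural unless marked. The symbols $\lesssim,\gtrsim$ hide absolute constants, and $a\sim b$ means $a/b\to1$.

**LIF dynamics and count decoding.** Fix $\beta\in(0,1]$, $\vartheta>0$ and $u_0\in\mathbb R$. Under a constant drive $z$, a neuron evolves by
$$v_t=\beta u_{t-1}+z,\qquad \sigma_t=\mathbf 1\{v_t\ge\vartheta\},\qquad u_t=v_t-\vartheta\sigma_t.$$
It outputs the count $f(z)=\sum_{t=1}^T\sigma_t$. On a token $x\in\mathbb R^D$, its drive is $\langle w,x\rangle+b$.

**Lemma 1 (Count staircase).** *There are thresholds $\theta_1<\dots<\theta_T$ such that $f(z)=\sum_t\mathbf 1\{z\ge\theta_t\}$.*

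**Blocks and retained traces.** The network alternates $L$ attention sublayers and $L$ gated FFN sublayers on a residual stream $X\in\mathbb R^{s\times D}$. Each branch applies the same neurons to every row of $X$.

An attention sublayer has $H$ heads, each with query, key and value branches of width $d=D/H$. It retains the score matrices and values. An FFN sublayer has up and gate branches of width $\gamma D$ and retains their product. Sublayer $j$ then updates
$$X\leftarrow X+\Phi_j(\text{data retained by sublayer }j).$$
Here $\Phi_j$ is an arbitrary fixed map, which may include softmax and output projections. This is the setting of (1), in which the residual path has no independently variable state. The parameters that vary are the weights and biases of the
$$M=(3+2\gamma)LD$$
branch neurons. There are no inputs outside the counted width $D$.

*Raw* products are the ordinary dot and Hadamard products. Under *pair-injective recovery*, each product determines its ordered pair of operands. Generic vector shifts have this property (Anonymous, 2026, Theorem 1).

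**Front ends and capacity.** A front end assigns an initial stream to each of at most $m$ regions. A *count front end* uses tokens in $\lambda\mathbb G^D$, where the gain $\lambda>0$ is a front-end parameter. An *embedded front end* may use any tokens in $\mathbb R^D$. As in the earlier attainment construction, tokens may be assigned to the $N$ slots freely. The number of distinct initial tokens is at most
$$N_*=\min\{N,q^D\}\quad\text{(count)},\qquad N_*=N\quad\text{(embedded)}.$$

The capacity $\mathrm{TraceComb}^{(L)}(m)$ is the number of region-to-trace assignments obtained by varying the branch parameters, maximized over front ends of the chosen type. For one head reading the front end, $D^{\rm raw}$ and $D^{\rm inj}$ denote the corresponding numbers of raw and pair-injective score traces. Results apply to both types of front end unless stated otherwise.

## 4 Theory: From Shared Weights to Sharp Capacity

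We begin with one neuron, then treat one head, the full network and its output. Appendix A contains all proofs.

### 4.1 The weight budget of a neuron

With $h(x)=-x\log x-(1-x)\log(1-x)$, define
$$F(N,n)=\sum_{i=0}^n\binom NiT^i,\qquad
E(N,n)=\begin{cases}N\log q,&N\le(1+1/T)n,\\ Nh(n/N)+n\log T,&N>(1+1/T)n.\end{cases}$$
Let $e^{\Psi(N,D)}$ be the largest number of count patterns that one neuron realizes on $N$ admissible tokens of width $D$.

**Proposition 1 (Weight budget).** *We have $\Psi(N,D)\le\log F(N_*,D+1)$. As $D\to\infty$, both sides equal $(1+o(1))E(N_*,D)$, uniformly in $N$, $T$ and the LIF constants.*

Thus spike-count tokens are as good as real ones, to leading order, until the grid is exhausted. We next ask how much of this budget survives a dot product.

### 4.2 A tight two-budget attention envelope

Define the weight budget, the raw score budget and the ratio of their exponents:
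$$L_W=F(N_*,D+1)^{2d},\qquad L_S=(dT^2+1)^{ms^2},\qquad \Lambda=\frac{\log L_S}{\log L_W}.$$

**Theorem 1 (Tight attention envelope).** *Let $m,T\ge1$, $s\ge2$, $D\ge3$ and $1\le d\le D$.*

1. *We have $D^{\rm raw}\le\min\{L_W,L_S\}$ and $D^{\rm inj}\le L_W$. As $D\to\infty$, $\log D^{\rm inj}\sim\log L_W$.*
2. *There is an absolute constant $c>0$ such that $D^{\rm raw}\ge\min\{L_W,L_S\}^c$.*
3. *Along any sequence of parameters with $D\to\infty$ and $\Lambda\to\infty$,*
$$\log D^{\rm raw}\sim\log D^{\rm inj}\sim 2d\,E(N_*,D).$$

For $d\le D$, the nominal branch budget of Anonymous (2026) is $L_{QK}=q^{2dN}$. We have $L_W\le L_{QK}$, strictly whenever $N>D+1$. Part 2 shows that no further constraint can reduce the exponent by more than a constant factor.

The theorem also locates the effect of recovery on realized counts. In a wide network, recovery gives no first-order gain when $\Lambda\to\infty$. It multiplies the exponent by an unbounded factor when $\Lambda\to0$.

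### 4.3 From one head to full-network capacity

**Theorem 2 (Sharp deep capacity).** *For all parameters and every fixed product rule,*
$$\mathrm{TraceComb}^{(L)}(m)\le F(ms,D+1)^{(3+2\gamma)LD}.\tag{2}$$
*Now let $D\to\infty$, and for count front ends assume $ms\le(T+1)^D$. The other parameters and the maps $\Phi_j$ may vary arbitrarily with $D$.*

1. *Under pair-injective recovery,*
$$\log\mathrm{TraceComb}^{(L)}(m)\sim(3+2\gamma)\,LD\,E(ms,D).$$
*For count front ends, the lower bound holds at all but finitely many gains.*
2. *For raw products, if $s\ge2$ and $ms/D\to\infty$, then*
$$\log\mathrm{TraceComb}^{(L)}(m)\sim
\begin{cases}(3+2\gamma)\,LD^2\log(msT/D),&\Lambda\to\infty,\\ (1+2\gamma)\,LD^2\log(msT/D),&\Lambda\to0.\end{cases}$$

Since $F(N,D+1)\le q^N$, inequality (2) is never weaker than (1). The condition $ms/D\to\infty$ in part 2 cannot simply be dropped. For $T=1$ and $N\le D$, a raw FFN channel has $2^N$ patterns, whereas a recovered channel has $4^N$.

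**Corollary 1 (Growth regimes).** *For a fixed architecture, $\mathrm{TraceComb}^{(L)}(m)$ grows at most polynomially in $m$. For fixed $T$, pair-injective recovery, $D\to\infty$ and $ms/D\to\omega\in[0,\infty)$, the exponent in (1) is asymptotically attained if and only if $\omega\le1+1/T$.*

In particular, the realized exponential rate per region is zero. The positive rates in Corollary 2 of Anonymous (2026) describe only the envelope.

### 4.4 From traces to outputs

Distinct traces can produce the same output, so trace capacity could overstate the number of functions computed. To test this, take raw products and the linear updates
$$[S_1V_1,\dots,S_HV_H]\,P_\ell,\qquad (U_{\rm up}\odot U_{\rm gate})\,P'_\ell,$$
where $S_h=Q_hK_h^\top$. Assume that the first column of each fixed projection has no zero entry. The output bit records whether entry $(1,1)$ of the final stream is nonzero. If those columns are positive, this is a threshold test. Let $\mathrm{OutComb}^{(L)}(m)$ be the number of resulting Boolean functions on the regions, maximized over count front ends.

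**Theorem 3 (One-bit attainment).** *Suppose $D\to\infty$, $\log M=o(D)$, $\log(MsT)=o(\log m)$ and $ms\le(T+1)^D$. Then*
$$\log\mathrm{OutComb}^{(L)}(m)\sim\log\mathrm{TraceComb}^{(L)}(m)\sim(3+2\gamma)LD^2\log m.$$

## 5 Static Budget Profiles

We evaluate the budgets at the stage-3 SDT-V3-L dimensions used by Anonymous (2026): $D=256$, $d=32$, $T=4$ and $m=1000$. The table gives closed-form values for one head with fixed inputs, in millions of bits. The last column uses $F(N,n)\le(eNT/n)^n$.

| Tokens $s$ | $\log_2L_{QK}$ | $\log_2L_S$ | $\log_2L_W$ |
|---|---|---|---|
| 196 | 29.1 | 345.9 | $\le0.215$ |
| 16 | 2.38 | 2.30 | $\le0.155$ |
| 8 | 1.19 | 0.576 | $\le0.139$ |

At $s=196$, the certified exponent falls by a factor above 135. The two shorter profiles are score-limited under the earlier envelope, but the weight budget is the smallest budget in both.

## 6 Conclusion

Shared weights make finite-trace capacity polynomial in the number of regions. The weight and score budgets together determine the log-capacity of raw attention up to an absolute constant, and they give sharp network exponents in the regimes above.

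The results assume fixed projections and LIF constants. The lower bounds choose the front end, as the definition of capacity permits, and the deep raw-product constructions use a large gain. We have not determined the leading constant of a raw head when $\Lambda$ is bounded, or deep capacity for count front ends with $ms>(T+1)^D$.

## A Complete Proofs of the Capacity Bounds

### A.1 Notation and elementary estimates

We use two classical results.

**Cells and flats** (Zaslavsky, 1975). The flats of a finite real hyperplane arrangement are its nonempty intersections, including the whole space. The number of open cells is the sum, over flats, of the absolute values of the Möbius function of the intersection poset. Every term is at least one. Hence the cell count depends only on this poset and is at least the number of flats.

**Anti-concentration** (Erdős, 1945). A sum of $j$ independent fair bits with nonzero real coefficients takes any given value with probability at most $\binom j{\lfloor j/2\rfloor}2^{-j}\le j^{-1/2}$.

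**Proof of Lemma 1.** Unrolling the dynamics gives
$$v_t=\beta^tu_0+z\sum_{i=0}^{t-1}\beta^i-\vartheta r_t,\qquad r_t=\sum_{j<t}\beta^{t-j}\sigma_j.$$
Compare drives $z\le z'$, with cumulative spike counts $c_t$ and $c'_t$.

First, $c_t\le c'_t$ for all $t$. At a first violation, $c_{t-1}=c'_{t-1}$ and only $z$ fires. The $i$th spike of $z'$ occurred no later than the $i$th spike of $z$. Thus $r'_t\le r_t$ and $v'_t\ge v_t$, a contradiction.

Second, if $z'-z\le\vartheta\beta^T/T$, then $c'_t\le c_t+1$ for all $t$. At a first violation, $c'_{t-1}=c_{t-1}+1$ and only $z'$ fires. The $(i+1)$st spike of $z'$ occurred no earlier than the $i$th spike of $z$. Thus $r'_t\ge r_t+\beta^T$ and $v'_t\le v_t$, again a contradiction.

So $f$ is nondecreasing with unit jumps. Induction on $t$ shows that it is right-continuous. It equals $0$ for sufficiently negative drives and $T$ for sufficiently positive drives. □

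**Lemma A.1 (Budget estimates).** *The function $E$ is nondecreasing in each argument and homogeneous of degree one. For $N\ge n\ge1$,*
$$n\log(NT/n)\le E(N,n)\le n\log(eNT/n),\qquad F(N,n)\le(eNT/n)^n.\tag{3}$$
*Moreover, $\log F(N,n)=(1+O(\log(2n)/n))E(N,n)$, uniformly in $N$ and $T$.*

*Proof.* The concave function $Nh(x/N)+x\log T$ peaks at $x=NT/q$. Therefore $E(N,n)$ is its maximum over $0\le x\le\min\{N,n\}$, which gives monotonicity and homogeneity. The estimates (3) follow from $x\log(N/x)\le Nh(x/N)\le x\log(eN/x)$ and $\sum_{i\le n}\binom Ni\le(eN/n)^n$.

If $N\le n$, then $F=e^E$. Suppose $N>n$. Each term of $F$ is at most $e^E$, so $F\le(n+1)e^E$. If $n\le NT/q$, the Stirling bound $\binom Nn\ge e^{Nh(n/N)}/\sqrt{8n}$ gives $F\ge e^E/\sqrt{8n}$. Otherwise $N<2n$ and $F$ contains the largest term in the expansion of $(1+T)^N$, so $F\ge e^E/(2n)$. Finally, $E(N,n)\ge E(n,n)\ge n\log2$. □

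Monotonicity and homogeneity imply that changing either argument of $E$ by a factor $1+o(1)$ changes $E$ by a factor $1+o(1)$. We use this repeatedly.

### A.2 Weight budgets on the count grid

The *firing pattern* of a neuron is the set of tokens on which its count is nonzero.

**Lemma A.2 (Large token sets).** *Let $288q^3D^3\le N\le q^D$ and $r=\lceil\log_q(qD)\rceil$. On some set of at most $N$ points of $\mathbb G^D$, one neuron realizes at least*
$$\tfrac12\left(\frac N{288q^2D^3}\right)^{D-r}$$
*firing patterns.*

*Proof.* Put $k=D-r\ge1$, $J=q^r\in[qD,q^2D)$ and $\mu=N/(4J)\le q^k$. By Bertrand's postulate, choose a prime $p$ with
$$\frac{\mu}{72D^2}<p\le\frac{\mu}{36D^2}.$$
Then $p>N/(288q^2D^3)\ge q$.

Form $\mathcal X\subseteq\mathbb G^k$ by including each point independently with probability $\mu/q^k$. Independently, choose $(w,b)$ uniformly from $\{0,\dots,p-1\}^{k+1}$. Let $\xi_x$ indicate that $x\in\mathcal X$ and $p$ divides $\langle w,x\rangle+b$. Distinct vectors $(x,1)$ are pairwise linearly independent modulo $p$. Hence the $\xi_x$ are pairwise independent, with mean $\mu/(pq^k)$.

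Let $\tau^2=T(T+2)/12$ and $y_x=\big((x-\tfrac T2\mathbf 1)/\tau,\,1\big)$. Then $\sum_{x\in\mathbb G^k}y_xy_x^\top=q^kI$ and $\|y_x\|^2\le3k+1\le3D$. The matrix $\Sigma=(p/\mu)\sum_x\xi_xy_xy_x^\top$ has mean $I$, and pairwise independence gives
$$\mathbb E\|\Sigma-I\|_F^2\le\frac{p^2}{\mu^2}\cdot\frac{\mu}{pq^k}\sum_x\|y_x\|^4\le\frac{9D^2p}{\mu}\le\frac14.$$
A singular $\Sigma$ has $\|\Sigma-I\|_F\ge1$. By Markov's inequality, each of the events "$\Sigma$ is singular" and "$|\mathcal X|>4\mu$" has probability at most $1/4$. We can therefore fix $\mathcal X$, of size at most $N/J$, such that $\Sigma$ is nonsingular for at least half of all $(w,b)$.

Consider the arrangement
$$\{(u,v)\in\mathbb R^{k+1}:\langle u,x\rangle+v=j\},\qquad x\in\mathcal X,\quad j\in\{0,\dots,J-1\}.$$
If $\xi_x=1$, then $(\langle w,x\rangle+b)/p$ is an integer in $[0,J)$. If $\Sigma$ is nonsingular, the vectors $(x,1)$ with $\xi_x=1$ span $\mathbb R^{k+1}$, so $(w,b)/p$ is a vertex. The arrangement thus has at least $p^{k+1}/2$ vertices, and hence at least that many cells.

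Take as tokens the pairs $(x,j)$, with $j$ written in base $q$ on $r$ coordinates. The drive $\theta_1+\langle u,x\rangle+v-j$ is affine in the token. Distinct cells give distinct firing patterns. □

**Proof of Proposition 1.** For tokens $x_i$, consider the hyperplanes $\langle w,x_i\rangle+b=\theta_t$ in $\mathbb R^{D+1}$. Slightly increasing $b$ moves any parameter off all these hyperplanes without changing its pattern. Patterns therefore correspond bijectively to open cells.

Let $a(N,n)$ be the maximum cell count for $N$ families of at most $T$ parallel hyperplanes in $\mathbb R^n$. Inserting one family gives
$$a(N,n)\le a(N-1,n)+T\,a(N-1,n-1),\qquad a(0,n)=a(N,0)=1.$$
Thus $a(N,n)\le F(N,n)$, which proves the upper bound. Lemma A.1 gives its asymptotic value.

For the lower bound, we may assume $N=N_*$. If $N\le D$, unit vectors give all $q^N$ patterns. Assume $N>D$.

Call $I\subseteq[N]$ *good* if the vectors $(x_i,1)$, $i\in I$, are independent and their span contains no $(x_j,1)$ with $j\notin I$. Choosing a threshold for each index of a good set defines a flat. Its normal space determines $I$, and the flat then determines the thresholds. So the number of patterns is at least $\sum_{I\text{ good}}T^{|I|}$.

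*Embedded tokens.* In general position, every set of size at most $D$ is good. This gives at least $F(N,D)$ patterns.

*Count tokens with $N\le q^{\sqrt D}$.* Choose independent uniform tokens from $\mathbb G^D$, and put $k=D-2\lceil\sqrt D\rceil$. An affine subspace of dimension at most $k$ projects injectively onto some $k$ coordinates, so it contains at most $q^k$ grid points. Each $I$ with $|I|\le k$ therefore fails to be good with probability at most $Nq^{k-D}\le1/2$. Some token list consequently gives at least $F(N,k)/2$ patterns.

Lemma A.1 completes both of these cases.

*Count tokens with $q^{\sqrt D}<N\le q^D$.* Here $\log(qD)=o(\log N)$, uniformly in $T$. Lemma A.2 gives $\Psi\ge(1-o(1))D\log N$, while (3) gives $E(N,D)\sim D\log N$. □

### A.3 Reading neurons through raw products

**Lemma A.3 (Sparse weighing).** *There is an absolute $C_0$ with the following property. For $1\le k\le d$, some matrix $A$ with entries in $\mathbb G$, with $d$ columns and at most*
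$$\nu(k):=C_0\,\frac{k\log(qd/k)}{\log(qk)}\le C_0\,k\log_2(2d/k)$$
*rows, is injective on the vectors of $\mathbb G^d$ having at most $k$ nonzero entries.*

*Proof.* Take $p$ rows with independent entries uniform on $\{0,\dots,q'-1\}$, where $q'=2\lfloor q/2\rfloor\ge\sqrt q$. Fix a vector with $j\ge1$ nonzero entries. A row annihilates it with probability at most $1/q'$. Conditioning on everything except the parity bits of the row, anti-concentration also gives the bound $j^{-1/2}$. The probability is thus at most $(qj)^{-1/4}$.

There are at most $\binom dj(2T)^j\le(2eqd/j)^j$ difference vectors with $j$ nonzero entries. Their total failure probability is at most $2^{-j}$ if
$$p\ge\frac{4j\log(4eqd/j)}{\log(qj)}.$$
It suffices to satisfy this for $j\le\min\{d,2k\}$. With $x=2k/j\ge1$, the right side is at most
$$\frac{8(1+2\log x)^2}{x}\cdot\frac{k\log(2eqd/k)}{\log(2qk)}\lesssim\frac{k\log(qd/k)}{\log(qk)}.$$
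The last expression is at least one, so rounding $p$ up is absorbed in $C_0$. □

Fix drives $z_0<\theta_1<z_1<\dots<\theta_T<z_T$ and put $\Delta=z_T-z_0$. We use three constructions. Unused slots are filled with zero tokens.

**Probes.** Given $A\in\mathbb G^{p\times d}$, reserve $p$ coordinates. Probe $j$ is the unit vector of the $j$th reserved coordinate, and the tokens to be measured vanish on these coordinates. Choose the reserved weights so that both the query and the key of probe $j$ equal row $j$ of $A$, using the drives $z_t$. If a token $x$ shares a region with each probe, the raw trace reveals $AQ(x)$ and $AK(x)$. The region may depend on the probe.

**Ladders.** A system of $n$ ladders of height $B$ consists of tokens $(i,y)$ with $i\in[n]$ and $0\le y<B$. The index $i$ is encoded by a unit vector. The level $y$ is written in base $q$, or in one coordinate for embedded tokens. A neuron can have drive $z_t+\Delta(y-a)$, with $(a,t)$ chosen separately for each ladder. Its count is $0$ below level $a$, is $t$ at level $a$, and is $T$ above it. Allowing $a=B$, it has $BT+1$ distinct behaviors on each ladder.

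Suppose that at most $k$ query neurons switch at each level, all with $t\ge1$, and that $A$ comes from Lemma A.3. Then the vectors $AQ(i,y)$ determine all the switches. Indeed, by induction on $y$, the neurons that switched earlier are known and output $T$. Subtracting their contribution leaves the image of a $k$-sparse vector. We call this *sparse decoding*. It applies equally to keys.

Put $s'=\lfloor s/2\rfloor\ge s/3$. Divide the ladder tokens and the probes into groups of at most $s'$, and give each pair of groups one region. Every ladder token meets every probe provided
$$\lceil nB/s'\rceil\,\lceil p/s'\rceil\le m.\tag{4}$$

**Selectors.** Give each channel a binary address $\alpha$. Its neurons have distinct roles: query, key and value, or up and gate. Append to each token an address $\alpha'$ and a one-hot role vector $e$. To the neuron with address $\alpha$ and role $b$, add the drive
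$$R\big(1-e_b-2\,\mathrm{dist}(\alpha,\alpha')\big).$$
This is affine in the token, because Hamming distance from a fixed word is affine in the bits. Given finitely many tokens and parameter choices, take $R$ sufficiently large. Then the selected neuron keeps its original drive, its channel partners output $T$, and all other neurons output $0$.

**Lemma A.4 (One measured ladder).** *Let $1\le B\le d^{1/4}$ and $p\ge1$. For some $A\in\mathbb G^{p\times d}$, the logarithm of the number of sequences $(AQ(i,y))_{y<B}$ realizable on one ladder is*
$$\gtrsim\min\{d\log(qB),\ pB\log(qd)\}.$$

*Proof.* Suppose first that $p\le\sqrt d$. Assign $g=\lfloor d/(pB)\rfloor\ge\lfloor d^{1/4}\rfloor$ separate neurons to each pair consisting of a row $j$ and a level $a$. These neurons switch at level $a$, with arbitrary $t\in\mathbb G$. Let row $j$ sum all neurons assigned to it.

At level $y$, this row returns $ygT$ plus a freely chosen integer in $[0,gT]$. There are $(gT+1)^{pB}$ outcomes, and $\log(gT+1)\gtrsim\log(qd)$. Using only one row, this also proves the lemma for every $p$ when $d$ is bounded by an absolute constant.

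Now let $p>\sqrt d$, with $d$ sufficiently large. Let $k$ be the largest integer with $k\le d/(4B)$ and $\nu(k)\le p$. The integer $\lceil d^{1/3}\rceil$ satisfies both conditions, so $k\ge d^{1/3}$.

At each level, switch any $k$ of the remaining neurons, with arbitrary $t\in[T]$. At least $3d/4$ neurons remain, so each level offers at least $(3Td/(4k))^k$ choices. By sparse decoding, the logarithm of the number of outcomes is $\gtrsim Bk\log(qd/k)$.

If $k=\lfloor d/(4B)\rfloor$, this is $\gtrsim d\log(qB)$. Otherwise $p<\nu(k+1)\le2\nu(k)$, and it is $\gtrsim pB\log(qk)\gtrsim pB\log(qd)$. □

### A.4 The attention envelope

**Proof of Theorem 1, part 1.** The scores are determined by the patterns of $2d$ neurons, and each raw score lies in $\{0,\dots,dT^2\}$. Pair-injective scores also determine these patterns, so $\log D^{\rm inj}=2d\,\Psi(N,D)$. Apply Proposition 1. □

**Proof of Theorem 1, part 2.** Put
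$$D_0=\lfloor D/3\rfloor\ge D/5,\qquad n=\min\{ms',D_0\},\qquad\rho=\lfloor ms'/n\rfloor.$$
Let $\rho_*=\min\{\rho,q^{D_0}\}$ for count front ends, and $\rho_*=\rho$ for embedded ones. Then
$$\log L_W\lesssim dn\log(q\rho_*).\tag{5}$$
If $n=ms'$, this follows from $F\le q^N$ and $N\le3n$. Otherwise $n=D_0$ and $N\le2D\rho$, and it follows from (3), using also $N_*\le q^D$ in the count case.

For an integer $1\le B\le\rho_*$, set
$$m_1=\lceil nB/s'\rceil\le m,\qquad p=\min\{D_0,\ s'\lfloor m/m_1\rfloor\}.$$
The ladder indices, levels and probes each need at most $D_0$ coordinates, and (4) holds. If $p<D_0$, then $s'\le n$, so $m_1\le2nB/s'$. Consequently,
$$p=D_0\qquad\text{or}\qquad npB\ge ms'^2/4.\tag{6}$$

*Case $\rho\le16d^2$.* Take $B=\min\{\rho_*,\lfloor d^{1/4}\rfloor\}$, so that $\log(qB)\gtrsim\log(q\rho_*)$. Choices on different ladders are independent, so Lemma A.4 gives
$$\log D^{\rm raw}\gtrsim\min\{nd\log(qB),\ npB\log(qd)\}.$$
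By (5), the first term is $\gtrsim\log L_W$. If $p=D_0$, the second term is at least a fifth of the first. Otherwise (6) shows that it is $\gtrsim ms^2\log(qd)\gtrsim\log L_S$.

*Case $\rho>16d^2$.* Take $B=\min\{\rho_*,\lfloor\sqrt\rho\rfloor\}$. By (6), either $p=D_0$ or $p\ge\rho/(4B)>d$. Using coordinate vectors as rows of $A$ therefore reveals at least $d/5$ query neurons completely. Hence
$$\log D^{\rm raw}\ge\tfrac15nd\log(BT+1)\gtrsim nd\log(q\rho_*)\gtrsim\log L_W.\qquad\square$$

**Proof of Theorem 1, part 3.** We must show $\log D^{\rm raw}\ge(1-o(1))\,2dE(N_*,D)$. Put $\omega=N/D$. By passing to subsequences, it suffices to treat three cases.

*Case A: $\omega$ is bounded.* Eventually $N_*=N$, and $E(N,D)=\Theta(N\log q)$. Thus
$$\Lambda=\Theta\!\left(\frac{s\log(qd)}{d\log q}\right)=\Theta\big(s/\nu(d)\big).$$
Lemma A.3 supplies a matrix injective on all of $\mathbb G^d$ with $p=o(s)$ rows. Since $s\le N=O(D)$, also $p=o(D)$.

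Place all probes in every region. Fill the remaining slots with a token list attaining $\Psi(m(s-p),D-p)$. The trace determines every query and key on these tokens, so
$$\log D^{\rm raw}\ge2d\,\Psi(m(s-p),D-p)\sim2dE(N,D).$$

*Case B: $\omega\to\infty$ and $\log(2d)=o(\log\omega)$.* Reserve $O(\log D)$ coordinates for selectors, leaving $D'$. Take a token list attaining $\Psi(\lfloor N/(2d)\rfloor,D')$. Make $2d$ copies of it, one selecting each query or key neuron. The score of a token with itself is $T$ times the count of the selected neuron. Hence
$$\log D^{\rm raw}\ge2d\,\Psi(\lfloor N/(2d)\rfloor,D').$$
We have $\log(T\omega/(2d))\sim\log(T\omega)$ and $\log(Tq^{D'}/D)\sim\log(Tq^D/D)$. By Proposition 1 and (3), the right side is asymptotic to $2dE(N_*,D)$.

*Case C: $\omega\to\infty$ and $\log\omega=O(\log(2d))$.* Now $N\le D^{O(1)}$, so eventually $N_*=N$. Moreover,
$$E(N,D)\sim D\log(\omega T),\qquad\Lambda=\Theta\!\left(\frac{\omega s\log(qd)}{d\log(\omega T)}\right).$$
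Fix $\varepsilon\in(0,1)$. Put $B=\lfloor\omega^{1-\varepsilon}\rfloor$ and $k=\lceil d/B\rceil$. Since $d/k\le B$, Lemma A.3 gives a matrix with $p$ rows, where
$$p\le C_0\frac{k\log(qB)}{\log(qk)}\le C_0\Big(\frac dB+1\Big)\log_2(2B)=o(D).\tag{7}$$
There is thus room for $n=D-p-\lceil\log_2B\rceil\sim D$ ladders.

We claim that $Bp=o(\omega s)$. If $\omega>d^{1+\varepsilon}$, then (7) gives $Bp\le C_0(d+B)\log_2(2B)=o(\omega)$. Otherwise $B\le d^{1-\varepsilon^2}$, so $d^{\varepsilon^2}\le k\le2d/B$, and
$$Bp\le\frac{2C_0\,d\log(qB)}{\varepsilon^2\log(qd)}=O_\varepsilon(\omega s/\Lambda)=o(\omega s).$$

It follows that (4) eventually holds. If $p\le s'$, this is because $nB=o(N)$. If $p>s'$, then also $nB>s'$, and the left side of (4) is at most $4nBp/s'^2=o(m)$.

Split the query neurons into $k$ groups of size at most $B$. On each ladder, give the neurons within a group distinct switching levels and arbitrary values $t\in[T]$. A group of size $g$ has
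$$B(B-1)\cdots(B-g+1)\,T^g\ge(B!)^{g/B}T^g\ge(BT/e)^g$$
choices. Do the same for the keys. At most $k$ neurons of either branch switch at any level, so sparse decoding recovers every choice. Therefore
$$\log D^{\rm raw}\ge2dn\log(BT/e)\ge(1-\varepsilon-o(1))\,2dD\log(\omega T).$$
Letting $\varepsilon\to0$ completes the proof. □

### A.5 Full-network and output capacity

Each construction above uses finitely many parameter choices. All drives used in its decoding can be taken to avoid the thresholds. This is explicit for probes and ladders, and otherwise follows by choosing parameters in open cells.

**Lemma A.5 (Persistence through depth).** *Fix the architecture and a token list $X$, and let the front end output $\lambda X$.*

1. *Fix finitely many parameters $(w,b)$. For sufficiently large $\lambda$, the neuron $(w/\lambda,b)$, placed in any sublayer, outputs $f(\langle w,x\rangle+b)$ at every slot where this drive avoids the thresholds. This holds whatever the other neurons do.*
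2. *For all but finitely many $\lambda$, and after any history of earlier sublayers, each neuron can realize at least as many patterns as it can on $X$.*

*Proof.* The input of a sublayer is $\lambda X+Z$, where $Z$ is the sum of earlier updates. Each update is a fixed function of finite-valued data. Thus $Z$ lies in a finite set independent of $\lambda$. The drive of $(w/\lambda,b)$ differs from $\langle w,x\rangle+b$ by $O(1/\lambda)$, uniformly over this set. This proves part 1.

For part 2, fix $Z$. By rescaling, the pattern count on $\lambda X+Z$ is the cell count for the tokens $X+Z/\lambda$. The intersection poset is determined by which minors of the augmented coefficient matrix vanish. These minors are polynomials in $1/\lambda$, so the cell count is constant outside a finite set of gains. For large $\lambda$, every open cell for $X$ persists, so this constant is at least the cell count for $X$. Take the union of the exceptional sets over the finitely many $Z$. □

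**Proof of Theorem 2.** Given the retained trace of all earlier sublayers, the $N$ inputs of the next sublayer are fixed. Each of its neurons has at most $F(N,D+1)$ patterns. Multiplying over neurons and sublayers proves (2).

*Part 1.* Choose $X$ attaining $\Psi(N,D)$. By Lemma A.5(2), every neuron has at least $e^{\Psi(N,D)}$ patterns after every history. Neurons in a sublayer have separate parameters, and pair-injective traces determine all their patterns. The log-capacity is therefore at least $M\Psi(N,D)$. Proposition 1 matches this with (2).

*Part 2, upper bounds.* Inequalities (2) and (3) cover the first regime. For the second, bound the score traces of each head by $L_S$ at every step of the layerwise count. This gives
$$\log\mathrm{TraceComb}^{(L)}(m)\le(1+2\gamma+2\Lambda)\,LD\log F(N,D+1).$$

*Part 2, lower bounds.* Reserve $\lfloor m/2\rfloor$ regions for scores if $m\ge2$. If $m=1$, reserve $\lfloor s/2\rfloor$ positions instead; in that case $s=N\to\infty$.

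In the remaining slots, place two copies of a token list attaining $\Psi(\lfloor N/4\rfloor,D-2)$, marked by two role bits. Value neurons ignore these bits. Large weights on the bits make all gates output $T$ on the first copy, and all up neurons output $T$ on the second. The values and raw products then reveal an independently chosen pattern for each of the $(1+2\gamma)D$ value, up and gate neurons of a block. Since $N/D\to\infty$,
$$\Psi(\lfloor N/4\rfloor,D-2)\sim D\log(NT/D).$$

If $\Lambda\to\infty$, also use the construction of Theorem 1(3) on the reserved slots, for every head. Restricting to these slots changes $\log L_S$ by a bounded factor and $\log L_W$ by a factor $1+o(1)$, so that theorem applies. The scores contribute a further $(2-o(1))D^2\log(NT/D)$ per block. The two constructions use different neurons and are decoded on different slots, so they do not interfere.

By Lemma A.5(1), one sufficiently large gain lets all $L$ blocks make these choices independently. This gives both lower bounds. □

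**Proof of Corollary 1.** For a fixed architecture, the right side of (2) is a polynomial in $m$. For the second statement, Theorem 2(1) shows that the ratio of the true exponent to that in (1) is asymptotic to $E(N,D)/(N\log q)$. This tends to $1$ if $\omega\le1+1/T$. Otherwise it tends to $(h(1/\omega)+\omega^{-1}\log T)/\log q$. That limit is less than $1$, because $h(x)+x\log T$ attains $\log q$ only at $x=T/q$. □

**Proof of Theorem 3.** For a fixed front end, the trace determines the output. By (2) and (3),
$$\log\mathrm{OutComb}^{(L)}(m)\le\log\mathrm{TraceComb}^{(L)}(m)\le(1+o(1))MD\log m.$$

For the lower bound, set the first coordinate of every token to zero. Give every channel of every sublayer its own selector address. This leaves
$$D'=D-\lceil\log_2M\rceil-4\sim D$$
coordinates. Put $m'=\min\{\lfloor m/M\rfloor,q^{D'}\}$. The hypotheses give $\log m'\sim\log m$ and $\log(qD)=o(\log m')$. Lemma A.2 therefore provides at most $m'$ points in $\mathbb G^{D'}$ on which one neuron has at least $\exp((1-o(1))D\log m)$ firing patterns.

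For each neuron and each point $x$, create a region consisting of $s$ copies of the token that carries $x$ and selects that neuron. This uses at most $m$ regions. Assign every neuron any one of the firing patterns, and choose the gain by Lemma A.5(1).

In such a region, all channels other than the selected one are silent. Let $t$ be the count of the selected neuron. The final entry $(1,1)$ equals $sT^2t$ for an attention neuron, or $Tt$ for an FFN neuron, multiplied by a nonzero projection entry. The output bit is therefore $\mathbf 1\{t\ne0\}$.

The outputs determine all $M$ firing patterns. Hence $\log\mathrm{OutComb}^{(L)}(m)\ge(1-o(1))MD\log m$. □
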